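# TWO-SIDED CONVERGENCE BOUNDS AND NEAR-OPTIMAL SHIFTS FOR THE SHIFT-SPLITTING ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

The shift-splitting iteration of Bai, Yin and Su, with exact inner solves, is analyzed for linear systems whose coefficient matrix has a positive definite Hermitian part. Its worst-case error in the Euclidean norm is shown to be governed by the Hermitian part of the resolvent on the imaginary axis. For a fixed shift $\alpha$, a convex function $m=m(\alpha)$ is introduced, and the error reduction after $k$ steps is proved to lie between $\frac{m-k}{m+k}$ and $e^2\big(\frac{m-1}{m+1}\big)^k$, where the constant $e^2$ is best possible. The exact worst case under given bounds on $m$ and on the contraction factor is found for every $k$. Two-sided bounds are also proved for arbitrary sequences of positive shifts. Consequently, the best fixed shift and the best sequence of positive shifts are characterized, for each matrix, up to a factor in the number of steps that depends only on the tolerance. For the upwind difference matrix of order $n$, the new analysis gives a shift needing $O(\sqrt n)$ steps at a fixed tolerance, whereas three customary choices need at least a multiple of $n$.

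*Mathematics subject classification:* 65F10, 65F35, 47A10.

*Key words:* Non-Hermitian positive definite matrix, Shift splitting, Cayley transform, Optimal shift, Convergence.

## 1. Introduction

We call $A\in\mathbb C^{n\times n}$ *positive definite* if $H=\frac12(A+A^*)$ is Hermitian positive definite, and we write $\|\cdot\|$ for the Euclidean norm. To solve $Ax=b$ with such a matrix, Bai, Yin and Su [3] proposed the *shift-splitting iteration*
$$(\alpha I+A)x^{(k+1)}=(\alpha I-A)x^{(k)}+2b,\qquad \alpha>0, \tag{1}$$
together with the preconditioner $M(\alpha)=\frac12(\alpha I+A)$. Each step multiplies the error by $T(\alpha)=(\alpha I+A)^{-1}(\alpha I-A)$. With $\beta=\lambda_{\min}(H)$, their convergence theorem [3, Theorem 2.2] reads
$$\varrho(\alpha):=\|T(\alpha)\|\le \varrho_u(\alpha,\beta):=\sqrt{\frac{\alpha^2-2\alpha\beta+\|A\|^2}{\alpha^2+2\alpha\beta+\|A\|^2}}, \tag{2}$$
and the right-hand side is least at $\alpha=\|A\|$. We have restored a factor $\alpha$ that appears in their proof but not in the printed statement.

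Related bounds and parameters have since been obtained for the extrapolated Cayley transform [2] and for more general splittings [8]. Giselsson [5] proved (2) for nonlinear monotone operators and showed that scaled rotations attain it, so no better bound depends on $\beta$ and $\|A\|$ alone. If the field of values $\mathbb F(A)$ is known, the recent solution of Crouzeix's conjecture [9, 10] gives
$$\|T(\alpha)^k\|\le 2\varrho_F(\alpha)^k,\qquad \varrho_F(\alpha):=\max_{z\in\mathbb F(A)}\Big|\frac{\alpha-z}{\alpha+z}\Big|.$$
Contour integrals over pseudospectra [11] give further upper bounds, at the price of the contour length and the resolvent norm as prefactors. For continuous time, Wei [13] proved
$$\|e^{-tA}\|\le e^{\pi/2-\Psi t},\qquad \Psi:=\min_{\omega\in\mathbb R}\|(A-\imath\omega I)^{-1}\|^{-1}\ge\beta ;$$
see also Helffer and Sjöstrand [7]. The classical theory of variable shifts [12] optimizes a rational function over the spectrum, which is exact for normal matrices. For a given nonnormal matrix, however, the spectral radius, the contraction factor and the field of values can all misjudge the number of steps by an unbounded factor, as Section 4 shows.

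In this paper we bound the error from both sides by means of one scalar function. Let $\mathcal H(X)=\frac12(X+X^*)$ and
$$E(\omega)=\mathcal H\big((A-\imath\omega I)^{-1}\big),\qquad p(\omega)=\lambda_{\max}(E(\omega))=\max_{x\ne0}\frac{x^*Hx}{\|(A-\imath\omega I)x\|^2},\qquad \omega\in\mathbb R. \tag{3}$$
For a fixed shift, put
$$m(\alpha)=\sup_{\omega\in\mathbb R}\frac{\alpha^2+\omega^2}{\alpha}\,p(\omega),\qquad \varrho_*(\alpha)=\frac{m(\alpha)-1}{m(\alpha)+1}. \tag{4}$$
We prove that, for every positive definite $A$,
$$\frac{m(\alpha)-k}{m(\alpha)+k}\le\|T(\alpha)^k\|\le e^2\varrho_*(\alpha)^k .$$
The factor $\varrho_*(\alpha)$ never exceeds $\varrho(\alpha)$, $\varrho_F(\alpha)$ or $\varrho_u(\alpha,\Psi)$. The upper bound follows from an exact worst-case formula that is never weaker than (2). We then obtain two-sided bounds for every sequence of positive shifts.

Several tools are borrowed. We test a resolvent inequality along an orbit, as Wei [13] and Helffer and Sjöstrand [7] do in continuous time, and the recursion in Lemma 2.2 plays the role of the Riccati equation in [7]. The operator Poisson kernel is standard in the theory of Harnack domination [1]. For variable shifts we use a reflected Cauchy kernel, as in the bounded solution of $\bar\partial$-equations with Carleson data [4], and a square function estimate of the kind found in [6].

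Section 2 treats a fixed shift and Section 3 variable shifts. A model problem is solved in Section 4, and Section 5 contains concluding remarks.

## 2. The Stationary Shift-splitting Iteration

We use $\rho(T)$ for the spectral radius, $\operatorname{nr}(T)$ for the numerical radius, and $\preceq$ for the Löwner order. If $\rho(T)<1$ and $|\zeta|=1$, the Poisson kernel of $T$ is
$$\begin{aligned}P_T(\zeta)&=\mathcal H\big((\zeta I+T)(\zeta I-T)^{-1}\big)=(\zeta I-T)^{-*}(I-T^*T)(\zeta I-T)^{-1}\\&=I+\sum_{j\ge1}\big(\bar\zeta^jT^j+\zeta^jT^{*j}\big).\end{aligned} \tag{5}$$
Hence, for $\|T\|<1$,
$$0\preceq P_T(\zeta)\preceq\frac{1+\|T\|}{1-\|T\|}\,I. \tag{6}$$

Take $T=T(\alpha)$ and $\zeta=(\alpha-\imath\omega)/(\alpha+\imath\omega)$. Then
$$I-T^*T=4\alpha(\alpha I+A)^{-*}H(\alpha I+A)^{-1},\qquad \zeta I-T=\frac{2\alpha}{\alpha+\imath\omega}(A-\imath\omega I)(\alpha I+A)^{-1}.$$
It follows that $\|T\|<1$ and
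$$P_T(\zeta)=\frac{\alpha^2+\omega^2}{\alpha}E(\omega),\qquad m(\alpha)=\max_{|\zeta|=1}\lambda_{\max}(P_T(\zeta)). \tag{7}$$
Since $P_T$ has mean value $I$, we have $m(\alpha)\ge1$, with equality only when $T=0$. Conversely, every $T$ with $\|T\|<1$ equals $T(\alpha)$ for the positive definite matrix $A=\alpha(I-T)(I+T)^{-1}$.

We first compare $\varrho_*(\alpha)$ with the known convergence factors.

**Theorem 2.1.** (The comparison theorem). *Let $A$ be positive definite. Then $m(\alpha)$ is convex on $(0,\infty)$ and attains its minimum. Moreover, for all $\alpha>0$,*
$$\rho(T(\alpha))\le\varrho_*(\alpha)\le\min\big\{\operatorname{nr}(T(\alpha)),\ \varrho_F(\alpha),\ \varrho_u(\alpha,\Psi)\big\}.$$
*In particular, $\varrho_*(\alpha)\le\varrho(\alpha)$, and $\varrho_*(\alpha)=\rho(T(\alpha))$ if $A$ is normal.*

*Proof.* The function $m$ is a supremum of convex functions. Because $\omega^2p(\omega)\to\|H\|$ as $|\omega|\to\infty$,
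$$m(\alpha)\ge\max\{\alpha p(0),\ \|H\|/\alpha\}, \tag{8}$$
so the minimum is attained.

For $\Re\lambda>0$ put $t(\lambda)=|\alpha-\lambda|/|\alpha+\lambda|$. The scalar case of (7) is
$$\sup_{\omega}\frac{\alpha^2+\omega^2}{\alpha}\,\frac{\Re\lambda}{|\lambda-\imath\omega|^2}=\frac{1+t(\lambda)}{1-t(\lambda)}. \tag{9}$$
Inserting eigenvectors of $A$ in (3) and using (9) gives $\rho(T(\alpha))\le\varrho_*(\alpha)$. Next, $P_T(\zeta)=2\mathcal H(\zeta(\zeta I-T)^{-1})-I$ and $\|(\zeta I-T)^{-1}\|\le(1-\operatorname{nr}(T))^{-1}$. These give $\varrho_*(\alpha)\le\operatorname{nr}(T(\alpha))$.

Finally, let $\|x\|=1$, $x^*Ax=\xi+\imath\eta$ and $d=(\|Ax\|^2-\eta^2)^{1/2}$. Then
$$\|(A-\imath\omega I)x\|^2=d^2+(\omega-\eta)^2,$$
with $d\ge\xi$ and, by taking $\omega=\eta$, $d\ge\Psi$. The quotient in (3) is therefore at most $\Re\lambda/|\lambda-\imath\omega|^2$ for each of the two choices $\lambda=\xi+\imath\eta$ and $\lambda=d+\imath\eta$. The first lies in $\mathbb F(A)$. The second satisfies $\Re\lambda\ge\Psi$ and $|\lambda|\le\|A\|$, so that $t(\lambda)\le\varrho_u(\alpha,\Psi)$. Now (9) gives the remaining two bounds. ∎

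For positive weights $w=(w_1,\dots,w_k)$, let $K(w)$ be the real symmetric matrix of order $k+1$ with unit diagonal and entries
$$K_{ij}=w_{i+1}\cdots w_j,\qquad 0\le i<j\le k.$$
The next lemma reduces the estimation of $\|T^k\|$ to a problem about these matrices.

**Lemma 2.1.** (a) *Let $\|T\|<1$, $T^kx\ne0$ and $w_j=\|T^jx\|/\|T^{j-1}x\|$. Then $\lambda_{\max}(K(w))\le\max_\zeta\lambda_{\max}(P_T(\zeta))$.*

(b) *Let $S_w$ be the matrix of order $k+1$ with $w_1,\dots,w_k$ on its subdiagonal and zeros elsewhere. Then $P_{S_w}(\zeta)$ is unitarily similar to $K(w)$ for all $\zeta$, $\|S_w\|=\max_jw_j$, and $\|S_w^k\|=w_1\cdots w_k$.*

*Proof.* (a) Put $y_j=T^jx/\|T^jx\|$ and $u(\zeta)=\sum_{j=0}^kc_j\bar\zeta^jy_j$, where $c\in\mathbb R^{k+1}$. The mean of $\|u\|^2$ over the unit circle is $c^Tc$. For $i\ge j$, the mean of $\zeta^{i-j}P_T(\zeta)$ is $T^{i-j}$, and $y_i^*T^{i-j}y_j=K_{ij}$. Thus the mean of $u^*P_Tu$ is $c^TK(w)c$, which proves (a).

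(b) By (5), $P_{S_w}(1)=K(w)$. With $D=\operatorname{diag}(\zeta^j)$ we have $\bar\zeta S_w=D^*S_wD$, whence $P_{S_w}(\zeta)=D^*K(w)D$. The two norms are immediate. ∎

Given $m>1$ and $0<\varrho\le1$, we define a constant $C(m,\varrho)$ as follows. Let
$$r=\frac{m-1}{m+1},\qquad F(\sigma)=\frac{1+(m+1)\sigma}{m-1-\sigma},\qquad 0\le\sigma<m-1.$$
The function $F$ is increasing, and direct calculation gives
$$\frac{\sigma}{F(\sigma)}=r^2-\frac{(\sigma-r)^2}{1+(m+1)\sigma}. \tag{10}$$
So $\sigma/F(\sigma)$ is at most $r^2$ and increases on $[0,r]$, and $F(r)=1/r$.

If $\varrho\le r$, set $C(m,\varrho)=1$. Otherwise put $t_0=1/(m-1)$, and put $t_j=F(\varrho^2t_{j-1})$ as long as $\varrho^2t_{j-1}\le r$. By (10), $t_j\ge(\varrho/r)^2t_{j-1}$. Hence there is a first index $\ell\ge0$ with $\varrho^2t_\ell>r$, and $t_0,\dots,t_\ell\le1/r$. Set
$$C(m,\varrho)=\frac{(\varrho/r)^{2\ell}}{r\,t_\ell}. \tag{11}$$

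**Lemma 2.2.** *For $m>1$, $0<\varrho\le1$ and $k\ge1$,*
$$\max\{w_1\cdots w_k:\ 0<w_j\le\varrho,\ K(w)\preceq mI\}=\min\{\varrho^k,\ C(m,\varrho)r^k\}. \tag{12}$$
*Furthermore, $C(m,\varrho)<e^2$, and its supremum over $m>1$ and $0<\varrho<1$ is $e^2$.*

*Proof.* If $\varrho\le r$, the weights $w_j=\varrho$ are admissible, since the row sums of $K(w)$ are at most $(1+\varrho)/(1-\varrho)\le m$. So let $\varrho>r$, and write $C=C(m,\varrho)$.

Let $K_j=K(w_1,\dots,w_j)$ have last column $v_j$. When $mI-K_j\succ0$, put $s_j=v_j^T(mI-K_j)^{-1}v_j$; thus $s_0=t_0$. We have
$$K_j=\begin{pmatrix}K_{j-1}&w_jv_{j-1}\\ w_jv_{j-1}^T&1\end{pmatrix},\qquad v_j=\begin{pmatrix}w_jv_{j-1}\\1\end{pmatrix}.$$
Suppose $mI-K_{j-1}\succ0$, and let $\sigma_j=w_j^2s_{j-1}$. By Schur complementation, $mI-K_j\succ0$ exactly when $\sigma_j<m-1$, and then
$$s_j=\sigma_j+\frac{(1+\sigma_j)^2}{m-1-\sigma_j}=F(\sigma_j).$$
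Primes will denote the same quantities for the reversed weights $(w_k,\dots,w_1)$. Partition $K(w)$ between the indices $j-1$ and $j$. The off-diagonal block is $w_j$ times the outer product of the adjacent columns of the two diagonal blocks. Hence, provided both diagonal blocks of $mI-K(w)$ are positive definite,
$$K(w)\preceq mI\iff w_j^2\,s_{j-1}\,s'_{k-j}\le1. \tag{13}$$

We now bound the product of admissible weights. It is at most $\varrho^k$. For $k\le2\ell$ we have $Cr^k\ge\varrho^k$ by (11), so assume $k\ge2\ell+1$. As $K(w)$ has positive entries, the Perron–Frobenius theorem shows that every proper principal submatrix of $mI-K(w)$ is positive definite.

Put $D_j=(w_1\cdots w_j)^2/s_j$, so that $D_j=D_{j-1}\,\sigma_j/F(\sigma_j)$. By induction, $s_j\le t_j$ and $\sigma_j\le\varrho^2t_{j-1}\le r$ for $1\le j\le\ell$. The monotonicity in (10) then gives
$$D_\ell\le\frac1{t_0}\prod_{j=1}^{\ell}\frac{\varrho^2t_{j-1}}{t_j}=\frac{\varrho^{2\ell}}{t_\ell}=Cr^{2\ell+1}.$$
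Using (10) again, we obtain $D_j\le Cr^{2j+1}$ for $\ell\le j\le k-1$. The same holds for $D_j'$. By (13) with $j=\ell+1$,
$$(w_1\cdots w_k)^2=D_\ell\,D'_{k-\ell-1}\cdot w_{\ell+1}^2s_\ell s'_{k-\ell-1}\le C^2r^{2k}.$$

The bound is attained by the following weights. In each case, all the $\sigma_i$ and $\sigma_i'$ belonging to the two diagonal blocks are at most $r<m-1$, so (13) applies.

- If $k\le2\ell$, take all $w_i=\varrho$. For $j=\lceil k/2\rceil$, the product in (13) is $\varrho^2t_{j-1}t_{k-j}\le r\cdot r^{-1}=1$.
- If $k=2\ell+1$, take $w_{\ell+1}=\min\{\varrho,1/t_\ell\}$ and all other weights equal to $\varrho$. Use $j=\ell+1$.
- If $k\ge2\ell+2$, take the first and the last $\ell$ weights equal to $\varrho$, take $w_{\ell+1}=w_{k-\ell}=\sqrt{r/t_\ell}<\varrho$, and let the others equal $r$. Then $s_i=1/r$ for $\ell<i<k-\ell$, and (13) holds with equality at $j=k-\ell$. The product of the weights is $Cr^k$.

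This proves (12).

For large $k$, (12) shows that $C(m,\varrho)\le C(m,1)$. Multiplying admissible weights by a number less than one preserves admissibility, so (12) also gives $C(m,\varrho)\to C(m,1)$ as $\varrho\uparrow1$.

For $\varrho=1$ we find $t_j=(j+1)/(m-j-1)$ and $\ell=\lfloor(m-1)/2\rfloor$. With $d=\ell+1$ this gives
$$C(m,1)=\frac{m-d}{d}\Big(\frac{m+1}{m-1}\Big)^{2d-1},\qquad 2d-1\le m<2d+1.$$
The logarithmic derivative of this expression is
$$\frac{(m-2d+1)^2+2d-2}{(m-d)(m^2-1)}\ge0.$$
Its limit at $m=2d+1$ is $(1+1/d)^{2d}$, which is less than $e^2$ and tends to $e^2$. ∎

We can now sharpen the convergence theorem of [3].

**Theorem 2.2.** (The convergence theorem). *Let $A$ be positive definite, $\alpha>0$ and $k\ge1$.*

(i) *If $\varrho(\alpha)\le\varrho$ and $m(\alpha)\le m$, where $0<\varrho\le1$ and $m>1$, then*
$$\|T(\alpha)^k\|\le\min\Big\{\varrho^k,\ C(m,\varrho)\Big(\frac{m-1}{m+1}\Big)^k\Big\}. \tag{14}$$
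*For all $\alpha$, $k$, $m$ and $\varrho<1$, equality holds for some real positive definite matrix of order $k+1$ satisfying these hypotheses.*

(ii) *We have*
$$\frac{m(\alpha)-k}{m(\alpha)+k}\le\|T(\alpha)^k\|\le e^2\varrho_*(\alpha)^k. \tag{15}$$
*The constant $e^2$ cannot be lowered. For each $k$ and each $q\in(0,1)$, there is a family of positive definite matrices along which both sides of the first inequality tend to $q$.*

*Proof.* Write $T=T(\alpha)$. If $T^k\ne0$, choose a unit vector $x$ with $\|T^kx\|=\|T^k\|$. The weights in Lemma 2.1(a) are admissible in (12), and their product is $\|T^k\|$. This proves (14). Equality holds for $A=\alpha(I-S_w)(I+S_w)^{-1}$ with extremal weights $w$, by Lemma 2.1(b). The upper bound in (15) and the optimality of $e^2$ now follow from the last assertion of Lemma 2.2.

For the lower bound, average the series in (5) over the $k$-th roots of unity $\gamma$. By (6),
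$$P_T(\zeta)\preceq\sum_{\gamma^k=1}P_T(\gamma\zeta)=k\,P_{T^k}(\zeta^k)\preceq k\,\frac{1+\|T^k\|}{1-\|T^k\|}\,I .$$
In view of (7), this is the first inequality in (15).

Finally, let $X$ be the cyclic weighted shift of order $k$ with weights $1,\dots,1,q$, so that $X^k=qI$. By (5), $P_X(1)$ has rank one and trace $k(1+q)/(1-q)$. For $T=sX$ with $s\uparrow1$, we therefore have $\liminf m(\alpha)\ge k(1+q)/(1-q)$, while $\|T^k\|\to q$. ∎

Taking $\varrho=\varrho(\alpha)$, we see that (14) is never weaker than (2). Theorems 2.1 and 2.2 also show that, at the cost of the factor $e^2$, the eigenvalue $\beta$ in (2) may be replaced by the distance to instability $\Psi$. For instance,
$$\|T(\alpha)^k\|\le e^2\Big(\frac{\|A\|-\Psi}{\|A\|+\Psi}\Big)^{k/2}\qquad\text{for }\alpha=\|A\|.$$
We do not claim that $e^2$ is optimal in this weaker form. Note also that our prefactor exceeds the constant $2$ in the field-of-values bound; the gain over that bound lies in the convergence factor.

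Because $M(\alpha)^{-1}A=I-T(\alpha)$, the upper bounds also hold for the relative preconditioned residual of GMRES with the preconditioner $M(\alpha)$.

For $0<\varepsilon<1$, let $k_\varepsilon(\alpha)$ be the least $k$ with $\|T(\alpha)^k\|\le\varepsilon$, and put $c_\varepsilon=(1-\varepsilon)/(1+\varepsilon)$.

**Corollary 2.1.** *For every positive definite $A$ and every $\alpha>0$,*
$$c_\varepsilon\,m(\alpha)\le k_\varepsilon(\alpha)\le\Big\lceil\Big(1+\tfrac12\ln\tfrac1\varepsilon\Big)m(\alpha)\Big\rceil .$$
*Hence a minimizer $\alpha_*$ of the convex function $m$ satisfies*
$$k_\varepsilon(\alpha_*)\le\Big\lceil c_\varepsilon^{-1}\Big(1+\tfrac12\ln\tfrac1\varepsilon\Big)\min_{\alpha>0}k_\varepsilon(\alpha)\Big\rceil .$$

*Proof.* Use (15) and $\varrho_*(\alpha)\le e^{-2/m(\alpha)}$. ∎

With $\varepsilon=10^{-6}$, for example, $\alpha_*$ needs at most eight times as many steps as the best fixed shift, whatever the order, conditioning or nonnormality of $A$.

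## 3. The Variable Shifts

If the shift $\alpha_j>0$ is used in step $j$ of (1), then $k$ steps multiply the error by $B(A)$, where
$$B(z)=\prod_{j=1}^k\frac{\alpha_j-z}{\alpha_j+z}.$$
We define
$$g(\omega)=\sum_{j=1}^k\frac{\alpha_j}{\alpha_j^2+\omega^2},\qquad \tau=\inf_{\omega\in\mathbb R}\frac{g(\omega)}{p(\omega)}. \tag{16}$$
For equal shifts, $\tau=k/m(\alpha)$. Lemma 2.1 is no longer available, and we use a contour integral instead.

Let $f$ be analytic in the right half-plane and continuous on its closure, including $\infty$. Integrating against the series (5) and using (7) gives the Poisson formula
$$f(A)=\frac1\pi\int_{\mathbb R} f(\imath\omega)E(\omega)\,d\omega,\qquad \frac1\pi\int_{\mathbb R}E(\omega)\,d\omega=I .$$
Since $E(\omega)\succeq0$, the Cauchy–Schwarz inequality yields
$$\max\{\|f(A)x\|^2,\ \|f(A)^*x\|^2\}\le\frac1\pi\int_{\mathbb R}|f(\imath\omega)|^2\,x^*E(\omega)x\,d\omega. \tag{17}$$

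The parameter $\delta$ in the following lemma will later absorb a rounding error.

**Lemma 3.1.** *Let $A$ be positive definite, $\delta\ge0$ and $\theta>1+\delta$. Put $N(R)=\delta+2Rg(R)$, and suppose that*
$$2R\,p(\pm R)\le N(R)/\theta\qquad\text{for all }R>0 .$$
*Then $\|B(A)\|\le15\,\theta\,e^{\delta-\theta}$.*

*Proof.* For $z=Re^{\imath\varphi}$ with $|\varphi|<\pi/2$, write $\xi=\Re z$ and
$$\Lambda(z)=N(R)\,\frac{\cos\varphi}{1+|\sin\varphi|}.$$

*Step 1: a resolvent estimate.* Take $\omega=R$ if $\varphi\ge0$, and $\omega=-R$ otherwise. Then $|z-\imath\omega|^2=2R^2(1-|\sin\varphi|)$, so the hypothesis gives
$$p(\omega)|z-\imath\omega|^2/\xi\le\Lambda(z)/\theta.$$
For $x\ne0$ let $a_-=\|(A-zI)x\|$ and $a_+=\|(A+\bar zI)x\|>0$. We have $a_+^2-a_-^2=4\xi\,x^*Hx$ and
$$2\xi(A-\imath\omega I)=(\bar z+\imath\omega)(A-zI)+(z-\imath\omega)(A+\bar zI).$$
Therefore, by (3),
$$a_+^2-a_-^2\le4\xi\,p(\omega)\|(A-\imath\omega I)x\|^2\le\frac{\Lambda(z)}{\theta}(a_++a_-)^2 .$$
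Thus $(\theta-\Lambda)a_+\le(\theta+\Lambda)a_-$. It follows that every eigenvalue of $A$ satisfies $\Lambda\ge\theta$, and that
$$\|(A+\bar zI)(zI-A)^{-1}\|\le2\theta-1\qquad\text{when }\Lambda(z)=\theta_0:=\theta-1. \tag{18}$$

*Step 2: the contour.* The rational function $N$ tends to $\delta<\theta_0$ at $0$ and at $\infty$. So $\{R>0:N(R)>\theta_0\}$ is a finite union of intervals with compact closure in $(0,\infty)$. Over these intervals, the region $\Omega=\{\Lambda>\theta_0\}$ is given by
$$|\varphi|<\frac\pi2-\psi(R),\qquad \tan\frac{\psi(R)}2=\frac{\theta_0}{N(R)} .$$
Its positively oriented boundary $\Gamma$ consists of finitely many piecewise smooth closed curves in the open right half-plane, and $\Omega$ contains the spectrum of $A$.

Termwise differentiation shows that $|RN'(R)|\le N(R)$. Hence $|R\psi'(R)|\le\sin\psi\le1$, and $|dz|\le\sqrt2\,dR$ on each branch of $\Gamma$. On $\Gamma$ we also have $\cos\varphi=c(R)$, where
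$$c(R):=\frac{2\theta_0N(R)}{\theta_0^2+N(R)^2}\in(0,1],\qquad |Rc'(R)|\le c(R)\quad\text{for all }R>0 .$$
Moreover, with $y_j=2\alpha_jR\cos\varphi/(\alpha_j^2+R^2)$, we have
$$\Big|\frac{\alpha_j-z}{\alpha_j+z}\Big|^2=\frac{1-y_j}{1+y_j}\le e^{-2y_j}.$$
Since $N(R)\cos\varphi\ge\Lambda(z)$, we conclude that
$$|B(z)|\le e^{-(N(R)-\delta)\cos\varphi}\le e^{\delta-\theta_0},\qquad z\in\Gamma. \tag{19}$$

*Step 3: an integral estimate.* Let $h_z(\lambda)=\lambda^{1/2}/(\lambda+\bar z)$. We claim that, for all real $\eta$,
$$\frac1{2\pi}\int_\Gamma2\cos\varphi\,|h_z(\imath\eta)|^2\,|dz|\le J:=\frac3{\sqrt2}+\frac2\pi<2.758. \tag{20}$$
We may assume $\eta\ne0$. Put $R=|\eta|e^u$ and $v=\sinh u$. On the two branches of $\Gamma$,
$$|h_z(\imath\eta)|^2=\frac{1}{2R(\cosh u\mp|\sin\varphi|)}.$$
Adding their contributions bounds the left-hand side of (20) by
$$\frac{\sqrt2}{\pi}\int_{\mathbb R}\frac{c\cosh u}{\sinh^2u+c^2}\,du=\frac{\sqrt2}{\pi}\int_{\mathbb R}\frac{c}{v^2+c^2}\,dv,\qquad c=c(|\eta|e^u).$$
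For $|v|\ge1$, the integrand is at most $1/(1+v^2)$. This range contributes at most $\pi/2$ to the integral.

For $|v|\le1$, let $c_0=c(|\eta|)$. We have $|\ln(c/c_0)|\le|u|$, and the derivative of $\ln\frac{c}{v^2+c^2}$ with respect to $\ln c$ has modulus at most one. Also $e^{|u|}=|v|+\sqrt{1+v^2}\le1+\sqrt2|v|$. Hence
$$\frac c{v^2+c^2}\le(1+\sqrt2|v|)\frac{c_0}{v^2+c_0^2}\le\frac{c_0}{v^2+c_0^2}+\frac1{\sqrt2}.$$
This range contributes at most $\pi+\sqrt2$, and (20) follows.

Combining (17) and (20), we get
$$\frac1{2\pi}\int_\Gamma2\cos\varphi\,\|h_z(A)x\|^2\,|dz|\le J\|x\|^2, \tag{21}$$
and the same inequality with $h_z(A)^*$ in place of $h_z(A)$.

*Step 4: splitting the Cauchy integral.* We use the identity
$$\frac1{z-\lambda}=\frac{\bar z}{z}\,\frac1{\lambda+\bar z}+\frac{2\xi}{z}\,h_z(\lambda)\,\frac{\lambda+\bar z}{z-\lambda}\,h_z(\lambda).$$
Multiply it by $B(z)/(2\pi\imath)$ and integrate over $\Gamma$. Call the two resulting terms on the right $G(\lambda)$ and $U(\lambda)$. By Cauchy's formula, $B(A)=G(A)+U(A)$, while $G+U=0$ on the imaginary axis.

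On that axis $|\lambda+\bar z|=|z-\lambda|$, so (19) and (20) give $|G|=|U|\le Je^{\delta-\theta_0}$. The function $G$ is analytic in the closed right half-plane and vanishes at infinity. Therefore (17) gives $\|G(A)\|\le Je^{\delta-\theta_0}$.

For unit vectors $x$ and $y$, the estimates (18), (19) and (21), with the Cauchy–Schwarz inequality, give
$$|y^*U(A)x|\le\frac{(2\theta-1)e^{\delta-\theta_0}}{2\pi}\int_\Gamma2\cos\varphi\,\|h_z(A)x\|\,\|h_z(A)^*y\|\,|dz|\le(2\theta-1)Je^{\delta-\theta_0}.$$
Thus $\|B(A)\|\le2eJ\,\theta e^{\delta-\theta}$, and $2eJ<15$. ∎

**Theorem 3.1.** (The variable-shift theorem). *Let $A$ be positive definite, let $\alpha_1,\dots,\alpha_k$ be arbitrary positive shifts, and define $\tau$ by (16). Then*
$$\|B(A)\|\ge\frac{1-\tau}{1+\tau},\qquad\text{and}\qquad\|B(A)\|\le15\,\tau e^{-\tau}\quad\text{if }\tau>1 .$$
*No upper bound depending only on $\tau$ can be smaller than $e^{-\tau}$.*

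*Proof.* The upper bound is Lemma 3.1 with $\delta=0$ and $\theta=\tau$.

For the lower bound, let $q=\|B(A)\|<1$. Fix $\omega$ with $\zeta:=B(\imath\omega)\ne B(\infty)$; this excludes only finitely many $\omega$. We have $|B|=1$ only on the imaginary axis, and there $B'(\imath y)/B(\imath y)=-2g(y)$. So the equation $B(z)=\zeta$ has $k$ simple roots $\imath\omega_l$, one of which is $\imath\omega$, and
$$\frac{\zeta+B(z)}{\zeta-B(z)}=\imath c+\sum_{l=1}^k\frac1{g(\omega_l)(z-\imath\omega_l)},\qquad c\in\mathbb R .$$
Substituting $A$, taking Hermitian parts and using (6), we obtain
$$\frac{E(\omega)}{g(\omega)}\preceq\sum_{l=1}^k\frac{E(\omega_l)}{g(\omega_l)}=P_{B(A)}(\zeta)\preceq\frac{1+q}{1-q}\,I .$$
By continuity this holds for all $\omega$. Hence $1/\tau\le(1+q)/(1-q)$, as required.

Finally, take $A=I$ and use each of the shifts $a<1$ and $1/a$ exactly $j$ times. Then
$$\frac{g(\omega)}{p(\omega)}=ja(1+\omega^2)\Big(\frac1{a^2+\omega^2}+\frac1{1+a^2\omega^2}\Big)\ge\frac{4ja}{1+a^2},$$
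with equality at $\omega=1$. If $j\to\infty$ and $a\to0$ with $\tau=4ja/(1+a^2)$ fixed, then $\|B(A)\|=\big(\frac{1-a}{1+a}\big)^{2j}\to e^{-\tau}$. ∎

Since $g$ depends additively on the shifts, Theorem 3.1 turns their choice into a linear covering problem. Call a finitely supported positive measure $\nu$ on $(0,\infty)$ *feasible* if
$$\int\frac{\alpha}{\alpha^2+\omega^2}\,d\nu(\alpha)\ge p(\omega)\qquad\text{for all }\omega\in\mathbb R .$$
Let $\mu(A)$ be the infimum of the total masses of feasible measures. Point masses show that $\mu(A)\le\min_\alpha m(\alpha)$. Since $2\alpha|\omega|\le\alpha^2+\omega^2$, we also have
$$\mu(A)\ge\sup_\omega2|\omega|\,p(\omega)>0. \tag{22}$$

**Theorem 3.2.** (The optimal-shift theorem). *Let $A$ be positive definite and $\mu=\mu(A)$. Let $Z_k$ be the infimum of $\|B(A)\|$ over all choices of $k$ positive shifts. Then*
$$Z_k\ge\frac{\mu-k}{\mu+k},\qquad\text{and}\qquad Z_k\le41\,\frac k\mu\,e^{-k/\mu}\quad\text{if }k\ge\mu .$$
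*Consequently, the least number of positive shifts achieving $\|B(A)\|\le\varepsilon$ lies between $c_\varepsilon\mu$ and $\big\lceil(7+2\ln\frac1\varepsilon)\mu\big\rceil$.*

*Proof.* Given $k$ shifts, place the mass $1/\tau$ at each of them. This measure is feasible, so $\tau\le k/\mu$, and the lower bound follows from Theorem 3.1.

The upper bound exceeds one for $1\le k/\mu\le2$, so let $k>2\mu$. Take a feasible $\nu$ whose mass $\mu'$ satisfies $\theta:=k/\mu'>2$, and choose the quantiles
$$\alpha_j=\min\{a:\ \theta\,\nu((0,a])\ge j\},\qquad j=1,\dots,k .$$
Exactly $\lfloor\theta\nu((0,a])\rfloor$ of these shifts lie in $(0,a]$. Hence every interval $\mathcal I$ contains at least $\theta\nu(\mathcal I)-1$ of them.

For fixed $R$, the function $\alpha\mapsto2\alpha R/(\alpha^2+R^2)$ takes its values in $(0,1]$, and its superlevel sets are intervals. Integrating the preceding count over the levels gives
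$$2Rg(R)\ge\theta\int\frac{2\alpha R}{\alpha^2+R^2}\,d\nu(\alpha)-1\ge2\theta R\,p(\pm R)-1 .$$
Lemma 3.1 with $\delta=1$ now yields $\|B(A)\|\le15e\,\theta e^{-\theta}\le41\,\theta e^{-\theta}$. Letting $\mu'\to\mu$ proves the upper bound.

The last assertion follows from $41\theta e^{-\theta}<e^{(7-\theta)/2}$. ∎

## 4. A Model Problem

The upwind discretization of $\mathtt u'=f$ with an inflow boundary condition gives, after scaling,
$$A=I-S\in\mathbb R^{n\times n},\qquad n\ge2,$$
where $S$ has ones on its subdiagonal and zeros elsewhere. This is a standard example of nonnormality [11]. Here
$$\beta=1-\cos\frac{\pi}{n+1}\le\frac{\pi^2}{2(n+1)^2},\qquad \|H\|\ge1,\qquad \|A\|\ge1 .$$

**Theorem 4.1.** *For this matrix and $0<\varepsilon<1$, the following hold.*

(i) *We have $\max\{\alpha(n+1)/2,\ 1/\alpha\}\le m(\alpha)\le\alpha n+2/\alpha$. In particular,*
$$k_\varepsilon\big(\sqrt{2/n}\big)\le\Big\lceil\sqrt{2n}\,\Big(2+\ln\frac1\varepsilon\Big)\Big\rceil .$$

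(ii) *If $\alpha$ minimizes any one of $\varrho_u(\alpha,\beta)$, $\varrho(\alpha)$ and $\rho(T(\alpha))$, then $k_\varepsilon(\alpha)\ge c_\varepsilon(n+1)/(2\pi)$.*

(iii) *Every sequence of positive shifts with $\|B(A)\|\le\varepsilon$ has length at least $c_\varepsilon\sqrt{(n+1)/e}$.*

*Proof.* Put $c=1-\imath\omega$, so that $A-\imath\omega I=cI-S$. From $(cI-S)^{-1}=\sum_{l<n}c^{-l-1}S^l$ we get $p(\omega)\le n$. Next,
$$\omega^2(cI-S)^{-1}=\bar cI+(\bar cS-I)(cI-S)^{-1}.$$
The last matrix has norm at most one, because
$$\|(cI-S)x\|^2-\|(\bar cS-I)x\|^2=\omega^2(\|x\|^2-\|Sx\|^2)\ge0.$$
Thus $\omega^2p(\omega)\le2$. In the other direction, the unit vector with entries $n^{-1/2}(|c|/c)^j$ gives
$$p(\omega)\ge\frac1{|c|^2}\sum_{l=0}^{n-1}\frac{n-l}{n}\,|c|^{-l}\ge\frac{n+1}2\,(1+\omega^2)^{-(n+1)/2}.$$
Part (i) follows from (4), (8) and Corollary 2.1. Part (iii) follows from Theorem 3.2 and (22) with $\omega=(n+1)^{-1/2}$.

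For (ii), the minimizers of $\varrho_u(\alpha,\beta)$ and $\rho(T(\alpha))$ are $\|A\|$ and $1$, respectively. For both, $m(\alpha)\ge(n+1)/2$ by (i). To treat $\varrho(\alpha)$, note that
$$\phi(\alpha):=\frac{1+\varrho(\alpha)^2}{1-\varrho(\alpha)^2}=\max_{\|x\|=1}\frac{\alpha^2+\|Ax\|^2}{2\alpha\,x^*Hx}.$$
We have $A^*A\preceq2H$. Testing with a lowest eigenvector of $H$ and with the first coordinate vector, we obtain
$$\max\Big\{\frac\alpha{2\beta},\ \frac1\alpha\Big\}\le\phi(\alpha)\le\frac\alpha{2\beta}+\frac1\alpha. \tag{23}$$
Comparison with the shift $\sqrt{2\beta}$ shows that every minimizer of $\phi$ satisfies $\alpha\le2\sqrt{2\beta}\le2\pi/(n+1)$. By (i), $m(\alpha)\ge(n+1)/(2\pi)$ there. Corollary 2.1 completes the proof. ∎

The earlier bounds cannot detect the fast convergence in (i), even with their own best shifts. Indeed, $\min_\alpha\varrho_u(\alpha,\beta)=1-O(n^{-2})$. By (23), $\phi(\alpha)\ge(n+1)/\pi$, so $\min_\alpha\varrho(\alpha)=1-O(n^{-1})$. Since $\mathbb F(A)$ contains $\beta$ and $1$, also $\varrho_F(\alpha)\ge(1-\sqrt\beta)/(1+\sqrt\beta)$. For a fixed tolerance and large $n$, the situation is as follows.

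| Estimate | Steps it can certify with its best shift |
|---|---|
| Bound (2) of [3] | at least of order $n^2$ |
| Exact contraction factor, $\varrho(\alpha)^k$ | at least of order $n$ |
| Field of values, $2\varrho_F(\alpha)^k$ | at least of order $n$ |
| Theorem 2.2 | of order $\sqrt n$ |

By (iii), the order $\sqrt n$ cannot be improved by any positive shifts.

## 5. Conclusions

For every positive definite matrix, the function $p(\omega)$ determines the worst-case number of steps of the shift-splitting iteration up to a factor depending only on the tolerance. This holds for each fixed shift and for the best sequence of positive shifts. For a fixed shift, the bound (14) is attained for every $k$ and contains the convergence theorem of [3].

Some questions remain open. We do not know whether the factor $\tau$ in Theorem 3.1 can be removed. Our lower bounds concern the iteration itself, and GMRES preconditioned by $M(\alpha)$ may converge faster, so the best shift for GMRES is not determined here. Finally, evaluating $p$ requires information about the resolvent, and inexpensive estimates of it for large sparse matrices deserve further study.
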